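# The BFGS Method for Nonsymmetric Strongly Monotone Equations: Sharp Thresholds and an Adjoint Update

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much asymmetry of the Jacobian the unmodified BFGS update tolerates. For a strongly monotone affine system, let $\alpha$ be the half-angle of the smallest sector containing the numerical range of the Jacobian. With exact line search, BFGS converges from every starting point and every symmetric positive definite initial matrix if and only if $\alpha<30^\circ$. Its worst-case linear rate is then exactly $2\sin\alpha$. Under the strong Wolfe curvature condition with parameter $\sigma$, the criterion becomes $4\sin^2\alpha<1-\sigma$. The convergence bounds hold locally for continuously differentiable strongly monotone maps, and globally for maps within relative Lipschitz distance $\sin\alpha$ of a symmetric positive definite matrix. When that matrix is a multiple of the identity, the threshold for the Li–Fukushima line search is $45^\circ$. Finally, we replace the secant condition by an adjoint tangent condition. The matrices remain symmetric positive definite, but the method solves every strongly monotone affine system in at most $n$ steps. It is locally R-superlinearly convergent for every strongly monotone map with a bounded Lipschitz Jacobian, and globally so with a safeguard.

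**Key words:** *BFGS update, nonsymmetric nonlinear equations, numerical range, adjoint tangent condition, global convergence, superlinear convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C53*

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone, that is, $(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2$ for some $m>0$. It has a unique solution $x^*$. We do not require the Jacobian to be symmetric, so $F$ need not be a gradient.

Write $F_k=F(x_k)$. Starting from a symmetric positive definite (SPD) matrix $B_0$, the BFGS method sets $x_{k+1}=x_k+t_kd_k$, where

$$B_kd_k=-F_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.2}$$

with $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$.

Most convergence results for (1.2) rely on symmetry. Powell [12] proved global convergence for gradients of strongly convex functions. Broyden, Dennis and Moré [1] proved local superlinear convergence when $F'(x^*)$ is SPD. Li and Fukushima [10] and Gu et al. [9] developed BFGS methods for symmetric nonlinear equations. Zhou and Li [19] obtained global convergence for nonsymmetric monotone equations, but they modified $y_k$ and added a hyperplane projection to each iteration. Xie, Byrd and Nocedal [17] allowed bounded gradient errors and proved that a modified method reaches a neighborhood of the minimizer.

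In practice, symmetric updates are also applied to fields that are not gradients, for example in computing minimum energy paths [16]. Our starting point is the paper of Cao and Li [4]. They symmetrized the adjoint Broyden update [15] and proved global and superlinear convergence for symmetric equations. However, their Problems 5, 6, 7 and 10, as printed, have nonsymmetric Jacobians, and their BFGS code solves all four. This raises two questions. How much symmetry does BFGS need? Can adjoint information remove the need for it?

The answer to the first question is an angle. Write $J=S+K$ with $S$ SPD and $K$ skew-symmetric, and define

$$\alpha(J)=\arctan\|S^{-1/2}KS^{-1/2}\|=\max_{0\ne z\in\mathbb C^n}|\arg z^*Jz|.$$

This angle vanishes exactly for symmetric $J$ and is invariant under congruence.

Since there is no objective function, we use a line search based on $F^Td_k$. Fix $\omega\in(0,2)$ and require

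$$\min\{\omega,2-\omega\}\le\omega_k\le\omega,\qquad \omega_k:=1-\frac{F_{k+1}^Td_k}{F_k^Td_k}. \tag{1.3}$$

There are three cases:

(A) $\omega=1$ is the exact line search $F_{k+1}^Td_k=0$;

(B) $\omega=1+\sigma>1$ is the strong Wolfe curvature condition $|F_{k+1}^Td_k|\le\sigma|F_k^Td_k|$;

(C) $\omega<1$ is an under-relaxed search.

The rate of convergence is governed by

$$R(\alpha,\omega)=|1-\omega e^{2i\alpha}|,\qquad\text{where}\qquad R(\alpha,\omega)<1\iff\omega<2\cos2\alpha. \tag{1.4}$$

Our main results are the following.

(i) For each strongly monotone affine map with Jacobian $J$, all runs of (1.2)–(1.3) converge to $x^*$ if and only if $\omega<2\cos2\alpha(J)$. The worst rate is then exactly $R(\alpha(J),\omega)$. The upper bound holds locally for $C^1$ maps, and globally under Assumption 2.1 below.

(ii) For the line search of Li and Fukushima [11], which is used in [4], and under Assumption 2.1 with a multiple of the identity, BFGS converges globally if $\alpha<45^\circ$. It can fail for every $\alpha>45^\circ$.

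(iii) If $y_k$ is replaced by $F'(x_k)^Ts_k$ and the step length is computed from the same product, no restriction on the angle remains. This method terminates on strongly monotone affine systems. For strongly monotone maps with a bounded Lipschitz Jacobian, its local R-order is at least $2^{1/n}$.

To our knowledge these results are new. The proof of (i) combines the residual with the trace–determinant function of Byrd and Nocedal [3]. Rodomanov and Nesterov [13] used related potentials to obtain explicit rates for gradients.

Result (iii) extends to nonsymmetric systems the kind of $n$-step estimate that Burmeister [2] proved for minimization. Nonsymmetric adjoint Broyden updates are already known to reproduce GMRES [7] and to attain a higher R-order [8]. With adjoints one can also apply BFGS to $\frac12\|F\|^2$, which approximates $F'^TF'$. The point of (iii) is that SPD matrices suffice in the original equation $B_kd_k=-F_k$.

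Section 2 derives the properties of the update that we need. Sections 3, 4 and 5 prove (i), (ii) and (iii), together with some complements. Section 6 gives examples, and Section 7 lists what remains open.

## 2 BFGS Update without Symmetry

Strong monotonicity gives $y_k^Ts_k>0$, so every $B_k$ in (1.2) is SPD. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=(v^TAv)^{1/2}$. Our global estimates use the following condition, which does not require differentiability.

**Assumption 2.1.** There are an SPD matrix $A$ and an angle $\alpha\in[0,\pi/2)$ such that

$$\|F(x)-F(x')-A(x-x')\|_{A^{-1}}\le\sin\alpha\,\|x-x'\|_A\qquad\text{for all }x,x'. \tag{2.1}$$

The method does not need to know $A$. Relations (1.2) and (1.3) are invariant under the substitution

$$x\to A^{1/2}x,\qquad F\to A^{-1/2}F,\qquad B_k\to A^{-1/2}B_kA^{-1/2}. \tag{2.2}$$

We may therefore take $A=I$ when analyzing them. In the same way, we may instead normalize the symmetric part of a given Jacobian to $I$.

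**Lemma 2.1.** *For a strongly monotone affine map with Jacobian $J$, the smallest angle for which Assumption 2.1 holds is $\alpha(J)$.*

*Proof.* If (2.1) holds, the numerical range of $A^{-1/2}JA^{-1/2}$ lies in the disc $|z-1|\le\sin\alpha$. Hence $\alpha(J)\le\alpha$.

Conversely, let $\alpha=\alpha(J)$ and normalize $J=I+K$. Since $v^TKv=0$,

$$\|\cos^2\!\alpha\,Jv-v\|^2=\sin^4\!\alpha\,\|v\|^2+\cos^4\!\alpha\,\|Kv\|^2\le\sin^2\!\alpha\,\|v\|^2 .$$

This is (2.1) with $A=I/\cos^2\alpha$. □

Now let $A=I$. Let $\theta_k$ be the angle between $d_k$ and $-F_k$, and put

$$\kappa=\tan\alpha,\quad u_k=\frac{d_k}{\|d_k\|},\quad\tau_k=\tan\theta_k,\quad q_k=u_k^TB_ku_k,\quad v_k=\frac{\|B_ku_k\|^2}{q_k}=q_k(1+\tau_k^2).$$

We also define the nonnegative quantities

$$\psi_k=\operatorname{tr}B_k-\ln\det B_k-n,\qquad h_k=(v_k-1-\ln v_k)+\ln(1+\tau_k^2).$$

**Lemma 2.2.** *Let Assumption 2.1 hold with $A=I$, and let $t_k>0$ be arbitrary. Then the angle between $s_k$ and $y_k$ is at most $\alpha$, and*

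$$h_k\le\ln(1+\kappa^2)+\psi_k-\psi_{k+1}. \tag{2.3}$$

*Proof.* Put $\bar y=y_k/\|s_k\|$, $p=u_k^T\bar y$ and $c=\cos^2\alpha$. From $\|\bar y-u_k\|^2\le1-c$ we get

$$\|\bar y\|^2\le2p-c\le p^2/c,$$

which proves the first claim. The trace and determinant formulas for (1.2) are

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-v_k+\|\bar y\|^2/p,\qquad\det B_{k+1}=(p/q_k)\det B_k .$$

Since $h_k=v_k-1-\ln q_k$, they give

$$\psi_{k+1}-\psi_k+h_k=\frac{\|\bar y\|^2}{p}-1-\ln p\le\Big(1-\frac cp+\ln\frac cp\Big)-\ln c\le-\ln c .$$

Finally, $1/c=1+\kappa^2$. □

For the lower bounds we identify $\mathbb R^2$ with $\mathbb C$ and consider

$$F(x)=(1+i\kappa)x,\qquad\kappa=\tan\alpha. \tag{2.4}$$

This map satisfies Assumption 2.1 with $A=(1+\kappa^2)I$. For (2.4) we define $u_k$ and $q_k$ in the given coordinates, without rescaling, and we give $\tau_k$ and $\theta_k$ a sign by writing $B_ku_k=q_k(1-i\tau_k)u_k$. Put $\ell_k=\det B_k/q_k$ and $a_k=q_k\|d_k\|$, so that $-F_k=a_k(1-i\tau_k)u_k$. Any values $q_0,\ell_0,a_0>0$ and $\tau_0\in\mathbb R$ arise from some $x_0$ and some SPD matrix $B_0$.

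**Lemma 2.3.** *For (2.4) and any $t_k>0$, we have $\omega_k=t_k/q_k$ and*

$$-F_{k+1}=a_k\big[1-i\tau_k-\omega_k(1+i\kappa)\big]u_k,\qquad d_{k+1}=a_k\Big[1-\omega_k+\frac{(\kappa-i)(\kappa+\tau_k)}{\ell_k}\Big]u_k, \tag{2.5}$$

$$\ell_{k+1}=\ell_k+1+\kappa^2-q_{k+1}(1+\tau_{k+1}^2). \tag{2.6}$$

*Proof.* We have $s_k=(t_k/q_k)a_ku_k$, which gives $\omega_k$ and $F_{k+1}$. In the basis $(u_k,iu_k)$,

$$B_k=\begin{pmatrix}q_k&-q_k\tau_k\\-q_k\tau_k&q_k\tau_k^2+\ell_k\end{pmatrix},\qquad B_{k+1}=\begin{pmatrix}1&\kappa\\ \kappa&\kappa^2+\ell_k\end{pmatrix}. \tag{2.7}$$

Multiplication confirms that the stated $d_{k+1}$ satisfies $B_{k+1}d_{k+1}=-F_{k+1}$. Computing the trace of $B_{k+1}$ in the bases $(u_k,iu_k)$ and $(u_{k+1},iu_{k+1})$ gives (2.6). □

## 3 The BFGS Algorithm and Its Convergence

**Algorithm 3.1. BFGS Method**

Step 0. Choose $\omega\in(0,2)$, a point $x_0$ and an SPD matrix $B_0$. Set $k:=0$.

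Step 1. If $F_k=0$, stop. Otherwise compute $d_k=-B_k^{-1}F_k$.

Step 2. Choose $t_k>0$ satisfying (1.3), and set $x_{k+1}=x_k+t_kd_k$.

Step 3. Compute $B_{k+1}$ by (1.2), increase $k$ by one and return to Step 1.

By strong monotonicity, $\omega_k$ increases continuously from $0$ to $\infty$ with $t_k$, so Step 2 is well defined. By the *rate* of a run we mean $\limsup_k\|x_k-x^*\|^{1/k}$, taken to be zero if the run stops.

We first prove the global estimate.

**Theorem 3.2.** *Let Assumption 2.1 hold with $\alpha>0$ and $\omega<2\cos2\alpha$. Put*

$$R=R(\alpha,\omega),\qquad\lambda=\frac{1+\omega}{R^2}-1,\qquad\psi_0=\operatorname{tr}(A^{-1}B_0)-\ln\det(A^{-1}B_0)-n.$$

*Then every run of Algorithm 3.1 satisfies*

$$\|F_k\|_{A^{-1}}\le e^{\lambda\psi_0/2}R^k\,\|F_0\|_{A^{-1}}. \tag{3.1}$$

*In particular, it converges to $x^*$ with rate at most $R$.*

*Proof.* Take $A=I$, and note that $0<R<1$ and $\lambda>0$. Write $-F_k=a(u_k+w)$ with $a>0$, $w\perp u_k$ and $\|w\|=\tau_k$. By the definition of $\omega_k$ and Lemma 2.2,

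$$y_k=\omega_ka(u_k+w'),\qquad w'\perp u_k,\quad\|w'\|\le\kappa.$$

Thus $F_{k+1}=a\big((\omega_k-1)u_k+\omega_kw'-w\big)$. Condition (1.3) gives $|1-\omega_k|\le|1-\omega|$ and $0<\omega_k\le\omega$. Therefore

$$\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le\frac{N(\tau_k)}{1+\tau_k^2},\qquad N(\tau)=(1-\omega)^2+(\tau+\omega\kappa)^2. \tag{3.2}$$

At $\tau_k=\kappa$ the right side equals $(1-\omega)^2\cos^2\alpha+(1+\omega)^2\sin^2\alpha=R^2$.

We claim that $\phi(\tau)=\ln N(\tau)-(1+\lambda)\ln(1+\tau^2)$ attains its maximum over $\tau\ge0$ at $\kappa$. For $\tau>0$, the derivative $\phi'(\tau)$ has the sign of

$$\Big(1+\frac{\omega\kappa}{\tau}\Big)(1+\tau^2)-(1+\lambda)N(\tau)=\frac{\omega\kappa}{\tau}+\text{const}-(1+2\lambda)\omega\kappa\tau-\lambda\tau^2 .$$

This function is strictly decreasing, and it vanishes at $\tau=\kappa$ by the choice of $\lambda$. This proves the claim.

Combining $\phi(\tau_k)\le\phi(\kappa)$ with (3.2), and then using $\ln(1+\tau_k^2)\le h_k$ and (2.3), we obtain

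$$\ln\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le\ln R^2+\lambda\ln\frac{1+\tau_k^2}{1+\kappa^2}\le\ln R^2+\lambda(\psi_k-\psi_{k+1}).$$

Equivalently,

$$e^{\lambda\psi_{k+1}}\|F_{k+1}\|^2\le R^2\,e^{\lambda\psi_k}\|F_k\|^2. \tag{3.3}$$

Since $\psi_k\ge0$, this implies (3.1). The last assertion follows from $m\|x_k-x^*\|\le\|F_k\|$. □

The quantity $e^{\lambda\psi_k}\|F_k\|^2$ in (3.3) takes the place of the missing objective function. The next theorem shows that the resulting rate is exact for each individual matrix.

**Theorem 3.3.** *Let $F$ be affine and strongly monotone with Jacobian $J$, and let $\alpha=\alpha(J)$. All runs of Algorithm 3.1 converge to $x^*$ if and only if*

$$\omega<2\cos2\alpha .$$

*In that case the largest rate among all runs is $R(\alpha,\omega)$.*

*Proof.* Sufficiency and the upper bound follow from Lemma 2.1 and Theorem 3.2. If $\alpha=0$, we apply that theorem with arbitrarily small positive angles.

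It remains to construct, for any $\omega$, a run whose residual is multiplied in some fixed norm by exactly $R(\alpha,\omega)$ at each step. For $\alpha=0$, take $B_0=J$ and $\omega_k=\omega$.

For $\alpha>0$, normalize $x^*=0$ and $J=I+K$. The matrix $K$ has an invariant plane on which $F$ is the map (2.4). Choose $x_0$ in this plane and let $B_0$ leave it invariant. The run then stays in the plane. Take

$$q_0=1,\qquad\tau_0=\kappa,\qquad\ell_0=(1+\kappa^2)/\omega,\qquad t_0=\omega .$$

Then $\omega_0=\omega$, and (2.5) becomes

$$F_1=(1-\omega e^{2i\alpha})F_0,\qquad d_1=(1-\omega e^{2i\alpha})d_0 .$$

Since $q_k(1-i\tau_k)=-F_k/d_k$, we get $q_1=1$ and $\tau_1=\kappa$. By (2.6), $\ell_1=\ell_0$. The same step can therefore be repeated, and $F_k=(1-\omega e^{2i\alpha})^kF_0$ for all $k$. □

In case (A) the criterion is $\alpha<30^\circ$ and the rate is $2\sin\alpha$. In case (B) the criterion is $4\sin^2\alpha<1-\sigma$. For $\alpha<45^\circ$, the best parameter is $\omega=\cos2\alpha$, which gives the rate $\sin2\alpha$.

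In case (A) both theorems also cover DFP and the whole convex Broyden class, by Dixon's argument [5]. Those updates differ from (1.2) by a nonnegative multiple of $F_{k+1}F_{k+1}^T$. Such a term changes neither $u_{k+1}$ nor the next BFGS matrix.

Near the solution, only the angle of $F'(x^*)$ matters.

**Theorem 3.4.** *Let $F$ be strongly monotone and continuously differentiable. Put $\alpha_*=\alpha(F'(x^*))$, and suppose that $\omega<2\cos2\alpha_*$. For every SPD matrix $B_0$ there is a neighborhood of $x^*$ from which all runs of Algorithm 3.1 converge to $x^*$. Every run converging to $x^*$ has rate at most $R(\alpha_*,\omega)$.*

*Proof.* Take $\alpha>\alpha_*$ with $\omega<2\cos2\alpha$. By Lemma 2.1 and the continuity of $F'$, inequality (2.1) holds for some $A$ on a ball about $x^*$. The proof of (3.3) uses (2.1) only for the pair $x_k,x_{k+1}$. Moreover,

$$m\|x_k-x^*\|\le\|F_k\|,\qquad m\|s_k\|^2\le y_k^Ts_k=-\omega_kF_k^Ts_k\le2\|F_k\|\,\|s_k\| .$$

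So both points lie in the ball whenever $\|F_k\|$ is small. If $\|F_0\|$ is small enough, (3.3) and (3.1) follow by induction.

For any run converging to $x^*$, apply (3.3) from an index after which the run stays in the ball, and then let $\alpha\downarrow\alpha_*$. □

When $\alpha$ is small, Assumption 2.1 limits the nonlinearity as well as the asymmetry. The next result allows any strongly convex part with a bounded Hessian. It extends the global convergence in [12] to fields that are not gradients.

**Proposition 3.5.** *Let $F=\nabla f+G$, where $f\in C^2$, $0\prec m_0I\preceq\nabla^2f\preceq M_0I$, and $G$ is Lipschitz with constant $\epsilon\le m_0^2/(3M_0)$. Then every run of Algorithm 3.1 with $\omega=1$ converges R-linearly to $x^*$.*

*Proof.* Moving a constant vector from $G$ to $\nabla f$, we may assume that $G(x^*)=\nabla f(x^*)=0$ and $f(x^*)=0$. Put $r=m_0/M_0$ and $\nu=\epsilon/m_0\le r/3$. Then

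$$\|G\|\le\nu\|\nabla f\|,\qquad\|G\|^2\le2m_0\nu^2f .$$

Let $c_k=|u_k^T\nabla f(x_k)|/\|\nabla f(x_k)\|$. The angle between $F_k$ and $\nabla f(x_k)$ has sine at most $\nu$, so $c_k\ge\cos\theta_k-\nu$.

The minimum of $f$ on the search line is at most $(1-rc_k^2)f(x_k)$. Since $u_k^T\nabla f(x_{k+1})=-u_k^TG(x_{k+1})$, the value $f(x_{k+1})$ exceeds this minimum by at most $\|G(x_{k+1})\|^2/(2m_0)$. Hence

$$(1-\nu^2)f(x_{k+1})\le(1-rc_k^2)f(x_k).$$

Assumption 2.1 holds with $A=\frac12(M_0+m_0)I$ and $\sin\alpha=(M_0-m_0+2\epsilon)/(M_0+m_0)$. Thus $\cos^2\alpha\ge1-\sin\alpha\ge2r/3$. Summing (2.3) and using the inequality of arithmetic and geometric means, we get

$$\liminf_{k}\frac1k\sum_{j<k}c_j\ge\sqrt{2r/3}-r/3\ge0.48\sqrt r .$$

The mean of $c_j^2$ therefore has lower limit at least $0.23\,r$. As $-\ln(1-\nu^2)\le r^2/8$, we conclude that $\limsup_k f(x_k)^{1/k}\le e^{-r^2/10}$. □

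## 4 Other Step Length Rules

We next consider the nonmonotone line search of Li and Fukushima [11]. Fix $\rho\in(0,1)$, $\mu>0$ and $\eta_k\ge0$ with $\eta=\sum_k\eta_k<\infty$. Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$\|F(x_k+td_k)\|\le(1+\eta_k)\|F_k\|-\mu\|td_k\|^2. \tag{4.1}$$

We take every $\eta_k$ positive, so that $t_k$ exists. The additional unit step test in [4] is redundant for the parameters used there. Condition (4.1) implies

$$\|F_j\|\le e^{\eta}\|F_k\|\quad(j\ge k),\qquad\sum_k\|s_k\|^2<\infty. \tag{4.2}$$

This line search is not invariant under (2.2), so we restrict $A$ to multiples of $I$.

**Theorem 4.1.** *Consider (1.2) with the line search (4.1) and any parameters as above.*

*(a) If Assumption 2.1 holds with $A$ a multiple of $I$ and $\alpha<\pi/4$, then every run converges to $x^*$.*

*(b) For each $\alpha\in(\pi/4,\pi/2)$, there is a run on the system (2.4) with $\|F_k\|\ge\|F_0\|/2>0$ for all $k$.*

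*Proof.* (a) After scaling $F$, $B_k$ and $\mu$, we have $A=I$. Since $1+\kappa^2<2$, summing (2.3) shows that $h_k\le\ln2$ for infinitely many $k$. For these $k$ we have $\theta_k\le\pi/4$ and $\|B_ku_k\|\le v_k\le3$. Hence $\|d_k\|\ge\|F_k\|/3$.

For such a $k$, let $s=td_k$ be a trial step and $y=F(x_k+s)-F_k$. The angle between $y$ and $-F_k$ is at most $\alpha+\pi/4<\pi/2$, and $(1-\sin\alpha)\|s\|\le\|y\|\le2\|s\|$. Therefore

$$\|F_k+y\|\le\|F_k\|-(1-\sin\alpha)\cos(\alpha+\pi/4)\,\|s\|+2\|s\|^2/\|F_k\| .$$

Because $\|F_k\|$ is bounded, (4.1) holds whenever $\|s\|\le c\|F_k\|$, with $c>0$ independent of $k$. Thus $\|s_k\|\ge\min\{1/3,\rho c\}\|F_k\|$ infinitely often, and (4.2) gives $F_k\to0$.

(b) The idea is that $y_k$ stays almost orthogonal to $F_k$ while one eigenvalue of $B_k$ grows. We use the notation of Lemma 2.3, now with $\kappa>1$.

Put $\delta_k=\pi/2-\alpha-\theta_k$ and $\delta_k^+=\max\{\delta_k,0\}$. Fix $\epsilon\in(0,0.1]$ such that $|\delta_k|\le\epsilon$ implies $0\le\theta_k\le\pi/4$. Start with $q_0=1$, $\delta_0=0$ and $\|F_0\|=N$. We shall choose $N$ large, and then $\ell_0$ large, so that for all $k$

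$$|\delta_k|\le\epsilon,\qquad\|F_k\|\ge N/2,\qquad q_k\le2,\qquad\ell_k\ge\ell_0+k(\kappa^2-1)/2. \tag{4.3}$$

Assume (4.3) for all indices $j\le k$. Below, $C$ denotes a constant independent of $k$, $N$ and $\ell_0$.

*Step lengths.* For a trial step $s$ at $x_j$, put $\xi=\|(1+i\kappa)s\|/\|F_j\|$. The new residual is

$$(1-\xi\sin\delta_j-i\xi\cos\delta_j)F_j. \tag{4.4}$$

The modulus of this factor lies between $1-\xi\sin\delta_j$ and $1-\xi\sin\delta_j+\xi^2/2$. Condition (4.1) requires it to be at most $1+\eta_j-\mu\cos^2\!\alpha\,\|F_j\|\xi^2$. The accepted value $\xi_j$ therefore satisfies $\frac12\mu N\cos^2\!\alpha\,\xi_j^2\le\eta_j+\xi_j\sin\delta_j$. Hence

$$\xi_j\le C/\sqrt N,\qquad\text{and}\qquad\xi_j\le C\eta_j\quad\text{if }\delta_j\le-\epsilon/2. \tag{4.5}$$

By dominated convergence, we can fix $N\ge1$ so large that

$$C/\sqrt N+\sum_{j\ge0}\min\{C/\sqrt N,\,C\eta_j\}\le\epsilon/4. \tag{4.6}$$

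The unit step has $\xi=\cos\theta_j/(q_j\cos\alpha)\ge1/2$, so it is rejected. Every trial with $\xi(\frac12+\mu e^\eta N)\le\sin\delta_j$ is accepted. Backtracking thus gives $\xi_j\ge2c\,\delta_j^+$, with $c\in(0,1)$ independent of $j$ and $\ell_0$.

*Angles.* By (4.4), the residual turns clockwise through an angle $\varphi_j\in[\xi_j/2,2\xi_j]$. Also $\omega_j=\xi_j\cos\alpha/\cos\theta_j\le1/2$. By (2.5), the direction turns clockwise through an angle $\gamma_j$ with

$$0<\gamma_j\le\tan\gamma_j\le\min\{1/\kappa,\ 2(\kappa+1)/\ell_j\}.$$

Consequently $\delta_{j+1}=\delta_j+\gamma_j-\varphi_j$. Summing from the last index $j\le k$ with $\delta_j>-\epsilon/2$, and using (4.5) and (4.6), gives $\delta_{k+1}\ge-\epsilon$.

In the other direction, $\delta_{j+1}^+\le(1-c)\delta_j^++\gamma_j$. Minkowski's inequality yields

$$\Big(\sum_{j\le k+1}(\delta_j^+)^2\Big)^{1/2}\le\frac{2(\kappa+1)}c\Big(\sum_{j\ge0}\big(\ell_0+j(\kappa^2-1)/2\big)^{-2}\Big)^{1/2}\le\epsilon \tag{4.7}$$

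for large $\ell_0$. In particular, $\delta_{k+1}\le\epsilon$.

*Remaining bounds.* By (4.4), $\|F_{j+1}\|^2\ge(1-(\delta_j^+)^2)\|F_j\|^2$. Together with (4.7), this gives $\|F_{k+1}\|^2\ge(1-\epsilon^2)N^2$. By (2.7),

$$q_{k+1}=(\cos\gamma_k-\kappa\sin\gamma_k)^2+\ell_k\sin^2\gamma_k\le1+4(\kappa+1)^2/\ell_0 .$$

For large $\ell_0$ this is at most $\min\{2,\,1+(\kappa^2-1)/4\}$. Since $\tau_{k+1}^2\le1$, formula (2.6) then gives $\ell_{k+1}\ge\ell_k+(\kappa^2-1)/2$. None of the requirements on $\ell_0$ depends on $k$, so the induction is complete. □

With unit steps, the run constructed in Theorem 3.3 for $\omega=1$ shows that convergence can fail once $\alpha\ge30^\circ$. We have the following sufficient condition, which we do not claim to be sharp.

**Proposition 4.2.** *Let Assumption 2.1 hold with $\alpha\le16^\circ$. Then (1.2) with $t_k\equiv1$ converges R-linearly to $x^*$ for every $x_0$ and every SPD matrix $B_0$.*

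*Proof.* Take $A=I$ and increase $\alpha$ so that $\sin\alpha=0.28$. Put $b=B_ku_k$ and $e_k=\|b-u_k\|/\|b\|$. Then $F_k=-\|s_k\|b$ and $1/\|b\|\le1+e_k$. Hence

$$1+\frac{\|F_{k+1}\|}{\|F_k\|}\le1+e_k+\frac{0.28}{\|b\|}\le1.28\,(1+e_k). \tag{4.8}$$

From $e_k^2=1-2/v_k+1/(v_kq_k)$ and $q_k\le v_k$ we obtain

$$h_k=v_k-1+\ln\big(2-(1-e_k^2)v_k\big),\qquad|1-1/v_k|\le e_k .$$

As a function of $v_k$, this expression is concave if $e_k<1$ and increasing otherwise. Its values at the admissible endpoints $v_k=1/(1\pm e_k)$ are $\chi(\pm e_k)$, where $\chi(e)=\ln(1+e)-e/(1+e)$. Since $\chi(-e)\ge\chi(e)$ for $0\le e<1$, it follows that $h_k\ge\chi(e_k)$.

For $e\ge0$, the function $\chi$ is convex and increasing in $\ln(1+e)$. Moreover, $\ln(1+\kappa^2)<0.082<\chi(0.55)$. By (2.3) and Jensen's inequality, the geometric mean of $1+e_0,\dots,1+e_{k-1}$ is at most $1.55$ for large $k$. Superadditivity of the geometric mean and (4.8) now give

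$$1+(\|F_k\|/\|F_0\|)^{1/k}\le1.28\cdot1.55<2.\qquad\square$$

## 5 An Adjoint BFGS Algorithm and Its Convergence

We first show that, with exact line search, no other symmetric secant update avoids the $30^\circ$ threshold.

**Proposition 5.1.** *Let $n=2$, let $F$ be strongly monotone and continuously differentiable, and let $S$ be the symmetric part of $J=F'(x^*)$. Consider an iteration with nonzero steps $s_k$ parallel to $d_k=-B_k^{-1}F_k$. Suppose that the $B_k$ are symmetric and nonsingular, $B_{k+1}s_k=y_k$ and $F_{k+1}^Ts_k=0$. If $x_k\to x^*$, then*

$$\|F_{k+1}\|_{S^{-1}}/\|F_k\|_{S^{-1}}\to2\sin\alpha(J).$$

*In particular, no such infinite run converges to $x^*$ if $\alpha(J)>30^\circ$.*

*Proof.* Normalize $J=1+i\kappa$ with $\kappa=\tan\alpha(J)$. Then $y_k$ is a positive multiple of $(1+i\kappa_k)s_k$, where $\kappa_k\to\kappa$. Symmetry and the secant condition give $y_k^Td_{k+1}=-s_k^TF_{k+1}=0$.

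Since $F_{k+1}\perp s_k$ and $d_{k+1}\perp y_k$, we have $F_{k+1}=a(1-i\kappa_k)d_{k+1}$ for some real $a$. The exact line search then gives $y_{k+1}=-a(1+i\kappa_{k+1})d_{k+1}$. Thus

$$\frac{\|F_{k+2}\|}{\|F_{k+1}\|}=\frac{|\kappa_k+\kappa_{k+1}|}{\sqrt{1+\kappa_k^2}}\to2\sin\alpha(J).\qquad\square$$

In the last formula, $\kappa_k$ comes from the update and $\kappa_{k+1}$ from the equation. Replacing $y_k$ by $J^Ts_k$ in the update reverses the sign of the first term, so the two cancel.

This suggests the following *adjoint BFGS iteration* for $H_k=B_k^{-1}$:

$$
\begin{aligned}
&d_k=-H_kF_k,\qquad u_k=d_k/\|d_k\|,\qquad z_k=F'(x_k)^Tu_k,\qquad p_k=z_k^Tu_k,\\
&x_{k+1}=x_k-\frac{u_k^TF_k}{p_k}\,u_k,\\
&H_{k+1}=V_k^TH_kV_k+\frac{u_ku_k^T}{p_k},\qquad V_k=I-\frac{z_ku_k^T}{p_k}.
\end{aligned}\tag{5.1}
$$

Each step uses one function value, one adjoint product and $O(n^2)$ further operations. The matrices stay SPD and satisfy $s_k^TB_{k+1}=s_k^TF'(x_k)$. This is the adjoint tangent condition of [4, 15] along $s_k$, imposed at the current point.

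**Assumption 5.1.** The map $F$ is continuously differentiable, and there are constants $0<m\le M$ and $L\ge0$ such that, for all $x,x',v$,

$$v^TF'(x)v\ge m\|v\|^2,\qquad\|F'(x)\|\le M,\qquad\|F'(x)-F'(x')\|\le L\|x-x'\| .$$

Put $\Lambda_k=\max\{\|H_k\|,\|B_k\|\}\ge1$. Since $p_k\ge m$ and $\|z_k\|\le M$, the direct and inverse update formulas give

$$\|s_k\|\le\|F_k\|/m,\qquad\|F_{k+1}\|\le C\|F_k\|,\qquad\Lambda_{k+1}\le C\Lambda_k. \tag{5.2}$$

Here and in the next lemma, $C$ denotes constants depending only on $n$, $m$ and $M$.

A symmetric matrix cannot retain $n$ independent adjoint tangent conditions for a nonsymmetric Jacobian. The heredity argument of [4] is therefore unavailable. What persists instead is the orthogonality of the residual to earlier steps.

**Lemma 5.2.** *Under Assumption 5.1, iteration (5.1) satisfies*

$$\|F_{k+n}\|\le CL\Lambda_k^{2n-2}\|F_k\|^2,$$

*unless it reaches $x^*$ earlier.*

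*Proof.* We may take $k=0$ and assume that $F_0,\dots,F_n$ are nonzero. Put $E_j=L\Lambda_0^{2j}\|F_0\|^2$. We prove by induction on $j$ that

$$|u_i^TF_j|\le CE_{j-1}\qquad(i<j\le n), \tag{5.3}$$

$$|z_i^Tu_j|\,\|F_j\|\le CE_j\qquad(i<j<n). \tag{5.4}$$

Both are empty for $j=0$.

By (5.2), the points $x_0,\dots,x_n$ are within $C\|F_0\|$ of each other. So for $i\le j<n$,

$$\Big|u_i^TF_{j+1}-u_i^TF_j+\frac{u_j^TF_j}{p_j}\,z_i^Tu_j\Big|\le CE_0 .$$

For $i=j$ the last two terms on the left cancel. Hence (5.3) and (5.4) for $j$ imply (5.3) for $j+1$.

Now assume (5.3) for $j$ and (5.4) for all smaller indices. Define vectors

$$a_j=F_j,\qquad a_l=V_la_{l+1}\quad(l=j-1,\dots,0),\qquad b_l=H_la_l\quad(l=0,\dots,j).$$

We have $a_l=a_{l+1}-z_l(u_l^Ta_{l+1})/p_l$. Backward induction with (5.3) gives $\|a_l-F_j\|\le CE_{j-1}$ and $|u_l^Ta_{l+1}|\le CE_{j-1}$. The update formula gives

$$b_{l+1}=b_l+c_lu_l,\qquad z_l^Tb_{l+1}=u_l^Ta_{l+1}, \tag{5.5}$$

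for scalars $c_l$ with $|c_l|\le\|b_l\|+\|b_{l+1}\|\le C\Lambda_0\|F_j\|$. Therefore, for $i<j$,

$$z_i^Tb_j=u_i^Ta_{i+1}+\sum_{i<l<j}c_l\,z_i^Tu_l .$$

Since $\|F_j\|\le C\|F_l\|$ for $l<j$, the induction hypothesis yields $|z_i^Tb_j|\le C\Lambda_0E_{j-1}$. As $b_j=-d_j$ and $\|F_j\|\le C\Lambda_0\|d_j\|$, this proves (5.4) for $j$.

Finally, let $U=(u_0,\dots,u_{n-1})$ and $Z=(z_0,\dots,z_{n-1})$. Write $Z^TU=T+P$, where $T$ is lower triangular and $P$ is strictly upper triangular. The entries of $T$ are bounded by $M$ and its diagonal entries are at least $m$, so $\|T^{-1}\|\le C$. By (5.4) and (5.2),

$$\|P\|\,\|F_n\|\le CE_{n-1}.$$

If $\|T^{-1}\|\,\|P\|\ge1/2$, this already gives $\|F_n\|\le CE_{n-1}$. Otherwise $U$ is invertible and $\|U^{-1}\|=\|(T+P)^{-1}Z^T\|\le C$. The same bound then follows from (5.3) with $j=n$. □

When $F$ is affine, (5.3) says that $F_j$ is orthogonal to all earlier steps. By (5.5), $-d_j\in H_0F_j+\operatorname{span}\{u_0,\dots,u_{j-1}\}$. Thus (5.1) produces the iterates of the full orthogonalization method [14] with preconditioner $H_0$. Its directions are semi-conjugate in the sense of [18]; see also [6].

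To obtain global convergence for nonlinear maps, we add a restart safeguard.

**Algorithm 5.3. Safeguarded Adjoint BFGS Method**

Step 0. Choose a point $x$ and an SPD matrix $H_0$. Set $H:=H_0$ and $j:=0$.

Step 1. Perform $n$ steps of (5.1) from $(x,H)$, stopping if a zero of $F$ is met. Call the result $(x',H')$.

Step 2. If $\|F(x')\|\le\|F(x)\|/(j+2)$, set $(x,H,j):=(x',H',j+1)$ and return to Step 1.

Step 3. Otherwise take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\|F(x-tF(x))\|^2\le(1-t^2/2)\|F(x)\|^2$. Set $(x,H,j):=(x-tF(x),H_0,0)$ and return to Step 1.

**Theorem 5.4.** *Let Assumption 5.1 hold, and let $H_0$ be any SPD matrix.*

*(a) If $F$ is affine, iteration (5.1) reaches $x^*$ in at most $n$ steps.*

*(b) From every $x_0$ in a neighborhood of $x^*$ that depends on $H_0$, iteration (5.1) converges to $x^*$ with R-order at least $2^{1/n}$.*

*(c) From every starting point, Algorithm 5.3 executes Step 3 finitely often and converges to $x^*$ with R-order at least $2^{1/n}$ per step of (5.1).*

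*Proof.* Part (a) is Lemma 5.2 with $L=0$.

For (b), put $\epsilon_j=\|F_{jn}\|$. By Lemma 5.2 and (5.2), there is a $D\ge1$, independent of $x_0$, with $\epsilon_{j+1}\le D^{j+1}\epsilon_j^2$. The numbers $e_j=D^{j+2}\epsilon_j$ therefore satisfy

$$e_{j+1}\le e_j^2,\qquad\epsilon_{j+1}\le e_j\epsilon_j. \tag{5.6}$$

If $e_0\le1/2$, then $\epsilon_j\le e_j\le2^{-2^j}$. The intermediate residuals are bounded by a constant times $\epsilon_j$, which proves (b).

For (c), note that

$$\|F(x-tF(x))\|^2\le(1-2mt+M^2t^2)\|F(x)\|^2 .$$

The step length in Step 3 is thus bounded away from zero. So every pass through the algorithm reduces $\|F(x)\|$ by at least a fixed factor.

If a restart occurs at a point with $D^2\|F(x)\|\le1/2$, then (5.6) and $2^{-2^j}\le1/(j+2)$ show that all later tests in Step 2 succeed. Hence there are only finitely many restarts. Counting from the last one, we have $\epsilon_j\le\epsilon_0/(j+1)!$. Thus $e_j\le1/2$ for some $j$, and (5.6) gives the stated order. □

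## 6 Examples

The following values come from the theorems above; we report no numerical experiments. Table 1 lists the critical angles $\frac12\arccos(\omega/2)$ of Theorem 3.3.

Table 1: Critical angles for Algorithm 3.1

| Line search | $\omega$ | Critical angle |
|---|---|---|
| Strong Wolfe curvature, $\sigma=0.9$ | 1.9 | $9.1^\circ$ |
| Strong Wolfe curvature, $\sigma=0.1$ | 1.1 | $28.3^\circ$ |
| Exact | 1 | $30^\circ$ |
| Under-relaxed | 0.5 | $37.8^\circ$ |

The customary value $\sigma=0.9$ therefore tolerates much less asymmetry, in the worst case, than an accurate search.

Next consider Problem 10 of [4]:

$$f_i(x)=2x_i-x_{i+1}+\sin x_i-1,\qquad i=1,\dots,n,\quad x_{n+1}=0 .$$

Its Jacobian is $D(x)-Q$, where $D(x)=\operatorname{diag}(2+\cos x_i)$ and $Q$ is the upper shift matrix. Assumption 5.1 holds with $m=1-\cos(\pi/(n+1))$, so Theorem 5.4 applies.

Backward induction on $i$ gives $0\le x_i^*\le0.52$, and hence $D(x^*)\succeq2.86\,I$. Lemma 2.1 with $A=D(x^*)$ yields $\sin\alpha_*<0.35$. By Theorem 3.4, ordinary BFGS with exact line search converges locally on this problem with rate at most $0.7$, in every dimension.

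## 7 Final Remarks

On strongly monotone affine systems, BFGS with the line search (1.3) has the convergence threshold $\omega=2\cos2\alpha$ and, below it, the exact worst-case rate $|1-\omega e^{2i\alpha}|$. Imposing the adjoint tangent condition on the same SPD update removes the threshold and restores finite termination. Under Assumption 5.1 it also restores R-superlinear convergence.

Several questions remain open. For unit steps, we have only located the threshold between $16^\circ$ and $30^\circ$. Theorem 4.1 does not cover $\alpha=45^\circ$ or a general matrix $A$. We do not know the best bound on $\epsilon$ in Proposition 3.5, or the exact R-order of (5.1).
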